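# Leaving One Out or None in Kernel Distribution Function Estimation: A Short Proof and a Corrected Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The bandwidth of a kernel distribution function estimator can be assessed with or without leaving out one observation at a time. The equivalence theorem of Altman and Léger (1994) states that the difference between the two criteria is uniformly negligible relative to the second order part of the risk. We give a short proof under the lower bound on that denominator which the original proof also uses. It needs only a density, a nonnegative kernel and a bounded weight function. It uses no Taylor expansion, no law of the iterated logarithm and no earlier result on cross-validation.

Some restriction on the denominator is necessary. It can vanish inside the permitted range of bandwidths, and a normal example shows that the theorem as printed is then false. Under the usual conditions for expanding the risk, we recover the printed conclusion outside an arbitrarily small relative neighborhood of one bandwidth. Under the same conditions, the expected derivative of the leave-none-out criterion is positive for small bandwidths.

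**AMS subject classification:** Primary 62G05; Secondary 62G20

**Keywords and phrases:** Distribution function; bandwidth selection; cross-validation; leave-one-out estimator; second order risk.

## 1 Introduction

Deleting an observation before assessing the fit at that observation is a standard protection against undersmoothing. Sarda (1993) applied this device to kernel distribution function estimators (KDFEs), with the empirical distribution function (EDF) standing in for the unknown target. Altman and Léger (1994, Theorem 1) found that the deletion makes no asymptotic difference. In this note we give an elementary proof of their result and correct its normalization.

The original argument, which is the only one we know, splits the difference of the criteria into two terms. The first is referred to the proof of Sarda's Lemma 2. The second is handled by Smirnov's law of the iterated logarithm and a lower bound on the second order risk, also taken from Sarda. We replace this by one inequality, valid for every sample and bandwidth, which compares the difference directly with the square root of the risk. Its only random term does not involve the bandwidth, so uniformity is automatic.

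The lower bound on the second order risk is not always true. Smoothing beats the EDF at small bandwidths and loses to it at large ones, so the second order risk passes through zero. For this reason the printed statement cannot be proved in its full generality. We prove it wherever the lower bound holds, under weaker assumptions than the original ones, and give a counterexample to the unrestricted statement.

Section 2 gives the criteria and the equivalence theorem. Section 3 examines the denominator for smooth distributions. Section 4 treats the expected derivative of the leave-none-out criterion, and Section 5 discusses related work. The proofs are collected in the appendix, where that of Theorem 1 can be read on its own.

## 2 The equivalence of the two criteria

Let $X_1,\dots,X_n$, $n\ge2$, be independent with distribution function $F$, density $f$ and EDF $F_n$. Given a probability density $k$ with distribution function $K$, the KDFE with bandwidth $h>0$ is

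$$\hat F_h(x)=n^{-1}\sum_{j=1}^n K\Big(\frac{x-X_j}{h}\Big).$$

Write $\hat F_{h,-i}$ for the same estimator based on the $n-1$ observations other than $X_i$. For a weight function $W\ge0$, the leave-one-out and leave-none-out criteria are

$$CV(h)=n^{-1}\sum_{i=1}^n[\hat F_{h,-i}(X_i)-F_n(X_i)]^2W(X_i),$$

$$LNO(h)=n^{-1}\sum_{i=1}^n[\hat F_{h}(X_i)-F_n(X_i)]^2W(X_i).$$

The risk and its second order part are

$$MISE(h)=E\int(\hat F_h-F)^2W\,dF,\qquad MISE^*(h)=MISE(h)-V_1/n,$$

where $V_1=\int F(1-F)W\,dF$, so that $V_1/n$ is the risk of the EDF.

Altman and Léger work under Sarda's conditions:

- **(A.1)** $W$ is bounded, with compact support $S$.
- **(A.2)** $h$ ranges over $H_n=[C_1n^{-a},C_2n^{-b}]$, where $C_1,C_2>0$ and $1/4<b\le a<1/2$.
- **(A.3)** $K$ is absolutely continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
- **(A.4)** $k$ has mean zero and a finite second moment.
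- **(A.5)** $F$ has two derivatives, and $F$ and $|f'|$ are bounded away from zero on $S$.

Their Theorem 1 asserts that

$$\sup_{h\in H_n}\left|\frac{CV(h)-LNO(h)}{MISE^*(h)}\right|\to0\quad a.s.\tag{2.1}$$

Its proof, citing inequality (3.2) of Sarda, replaces $1/|MISE^*(h)|$ by a multiple of $n^{1+a}$. That is, it uses the bound

$$|MISE^*(h)|\ge c\,n^{-1-a}\quad\text{for all }h\in H_n\text{ and all large }n,\tag{2.2}$$

with a constant $c>0$. We build this bound into the denominator.

**Theorem 1** *Suppose that $F$ has a density, $k$ is a probability density and $W\ge0$ is bounded. Then, for every $a<1/2$,*

$$\sup_{h>0}\frac{|CV(h)-LNO(h)|}{\max\{|MISE^*(h)|,\;n^{-1-a}\}}\to0\quad a.s.$$

*In particular, (2.1) holds for any sets of bandwidths $H_n$ that satisfy (2.2).*

**Remark 1** Conditions (A.2), (A.4), (A.5) and the compactness of $S$ are not needed. Positivity of the kernel, which Altman and Léger also assume, is only a convenience. If $k$ is integrable with $\int k=1$, the same proof applies with constants depending on $\int|k|$.

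## 3 The second order risk $MISE^*$

To see when (2.2) holds, we need the constants

$$A_1=\int uk(u)K(u)\,du,\qquad A_2=\int u^2k(u)\,du,$$

$$V_2=2A_1\int fW\,dF,\qquad B_3=\tfrac14A_2^2\int (f')^2W\,dF.$$

Altman and Léger treat $B_3$ as finite and positive in their expansion of the risk, although (A.5) bounds $|f'|$ only from below. We use the following explicit condition in place of (A.5):

- **(B)** $f$ has a bounded derivative on a neighborhood of $S$, and $B_3>0$.

Under (A.1), (A.3), (A.4) and (B), we have $V_2>0$ and

$$MISE^*(h)=B_3h^4\,[1+o(1)]-V_2\,\frac hn\,[1+o(1)]\quad\text{as }h\to0,\tag{3.1}$$

where the $o(1)$ terms do not depend on $n$. This expansion is classical (Azzalini, 1981; Jones, 1990), and the appendix includes a derivation. Its leading terms cancel at

$$h_0=(V_2/B_3)^{1/3}n^{-1/3},$$

which is $4^{1/3}$ times the asymptotically optimal bandwidth.

**Theorem 2** *Assume (A.1)–(A.4) and (B). Fix $0<\eta<1$ and let $N_n=((1-\eta)h_0,(1+\eta)h_0)$.*

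*(a) Both (2.2) and (2.1) hold with $H_n\setminus N_n$ in place of $H_n$. Thus (2.1) holds as printed if $H_n$ and $N_n$ are eventually disjoint, as they are when $a<1/3$ or $b>1/3$.*

*(b) On the whole of $H_n$,*

$$\sup_{h\in H_n}\frac{|CV(h)-LNO(h)|}{V_2h/n+B_3h^4}\to0\quad a.s.$$

*(c) Suppose that $N_n\subset H_n$ eventually, as when $b<1/3<a$. Then $MISE^*$ has a zero in $H_n$ for all large $n$. If, in addition, $F$ and $K$ are standard normal and $W$ is the indicator of $[1,2]$, then almost surely the supremum in (2.1) is infinite for all large $n$, even with the zeros of $MISE^*$ omitted.*

**Remark 2** The example in (c) satisfies (A.1)–(A.5) as well as (B), so (A.1)–(A.5) do not imply (2.1). Since $\eta$ is arbitrary, every range $H_n$ falls under the second sentence of (a) or under (c), unless it has $h_0$ as an endpoint. We do not decide (2.1) in that borderline case, although Theorem 1, the first sentence of (a), and (b) still apply. Condition (B) enters Theorem 2 only through (3.1).

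## 4 The expected derivative

Altman and Léger (1994, Theorem 3) also explain why the criteria select very small bandwidths: the expected derivative of $LNO$ is asymptotically positive. They assume a symmetric kernel, a bounded $f''$ on $S$ and $nh^2\to\infty$. Their proof also takes $h\to0$ and $B_3>0$. Conditioning on one observation gives a brief proof with no relation between $n$ and $h$.

**Theorem 3** *Assume (A.1), (A.3), (A.4) and (B). There is $h_1>0$ such that $E[dLNO(h)/dh]>0$ for all $n\ge2$ and $0<h<h_1$.*

## 5 Discussion

The $O(1/n)$ effect of deleting an observation is already used by Sarda (1993) and by Altman and Léger (1994), and the latter also use the uniform error of the EDF. Comparison of the smoothed and ordinary EDF in the uniform norm goes back at least to Winter (1979). For the representation of the KDFE as an average of shifted EDFs, see Chacón and Rodríguez-Casal (2010). The maximum of two kernel variables, used to derive (3.1), appears in the variance formula of Chacón, Monfort and Tenreiro (2013). Step (6.3) below is the usual proof of Koksma's inequality, and the grid that follows it is that of the Glivenko–Cantelli theorem.

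Our contribution is to combine these devices so that the bias is bounded by the risk itself and never has to be expanded. We have not found the failure of (2.1) noted elsewhere. Our references to Altman and Léger are to their technical report, and Sarda's results are described as they are quoted there.

The correction leaves the practical conclusion of Altman and Léger in place, since leaving one out still does not repair the criterion. Oryshchenko (2016, Appendix B) gives another explanation of its failure, through the Cramér–von Mises discrepancy. Bowman, Hall and Prvan (1998) propose a different cross-validation criterion which is asymptotically optimal to second order.

## 6 Appendix

Throughout, put $F_h=E\hat F_h$ and

$$G(x)=\int_{-\infty}^xW\,dF,\qquad G_n(x)=n^{-1}\sum_{i=1}^nW(X_i)I(X_i\le x).$$

We use Hoeffding's (1963) inequality: an average of $n$ independent variables with values in $[0,1]$ differs from its mean by more than $t>0$ with probability at most $2e^{-2nt^2}$.

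**Proof of Theorem 1:** Rescaling $W$ changes the ratio by a bounded factor, so assume $W\le1$. Let $\varepsilon_n$ be the larger of $\sup|F_n-F|$ and $\sup|G_n-G|$.

Since $\hat F_h(X_i)=(1-n^{-1})\hat F_{h,-i}(X_i)+n^{-1}K(0)$, deletion moves each fitted value by at most $1/n$. Expanding the squares gives

$$|CV(h)-LNO(h)|\le n^{-2}+2n^{-1}\int|\hat F_h-F_n|\,dG_n.\tag{6.1}$$

Next, $(\hat F_h-F_h)(x)=\int(F_n-F)(x-hu)k(u)\,du$ is at most $\varepsilon_n$ in absolute value. With $g=|F_h-F|$, it follows that

$$|\hat F_h-F_n|\le g+2\varepsilon_n.\tag{6.2}$$

Both $F_h$ and $F$ are absolutely continuous distribution functions, so $g(x)=-\int_x^\infty g'(t)\,dt$ and $\int|g'|\le2$. By Fubini's theorem,

$$\int g\,dG_n=\int g\,dG-\int (G_n-G)(t)\,g'(t)\,dt\le MISE(h)^{1/2}+2\varepsilon_n.\tag{6.3}$$

Here we used $(\int g\,dG)^2\le\int g^2dG\le MISE(h)$, since squared bias is at most mean squared error. Combining (6.1)–(6.3), for every $h>0$,

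$$|CV(h)-LNO(h)|\le n^{-2}+2n^{-1}\big[4\varepsilon_n+MISE(h)^{1/2}\big].\tag{6.4}$$

To bound $\varepsilon_n$, choose $-\infty=x_0<x_1<\dots<x_n=\infty$ with $F(x_j)=j/n$, and put $t_n=(2\log n/n)^{1/2}$. By Hoeffding's inequality, the probability that $|F_n-F|$ or $|G_n-G|$ exceeds $t_n$ at some $x_j$ is at most $4n^{-3}$. All four functions are nondecreasing, and $F$ and $G$ increase by at most $1/n$ between neighboring points. By the Borel–Cantelli lemma, almost surely $\varepsilon_n\le t_n+1/n$ for all large $n$.

Finally, let $m=\max\{|MISE^*(h)|,n^{-1-a}\}$. As $V_1\le1$, we have $MISE(h)^{1/2}\le n^{-1/2}+m^{1/2}$. Dividing (6.4) by $m$ gives

$$\frac{|CV(h)-LNO(h)|}{m}\le n^{a-1}+8n^a\varepsilon_n+2n^{a-1/2}+2n^{(a-1)/2}.$$

The right side is free of $h$ and tends to zero almost surely, because $a<1/2$. Under (2.2), $m\le\max(1,c^{-1})|MISE^*(h)|$ on $H_n$, which gives (2.1). ∎

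**Proof of (3.1) and Theorem 2:** Let $R(x,t)=F(x+t)-F(x)-tf(x)$. There is a constant $C$ such that $|R(x,t)|\le Ct^2$ for all $x\in S$ and all $t$. For small $|t|$ this follows from (B), and otherwise from $|R|\le1+|t|\sup_Sf$. Also $R(x,t)/t^2\to f'(x)/2$ as $t\to0$.

Let $U$ and $U'$ be independent with density $k$. Their maximum $M$ has distribution function $K^2$, a finite second moment, and mean $2A_1>EU=0$. In particular $V_2>0$. By dominated convergence,

$$h^{-2}(F_h-F)(x)=h^{-2}ER(x,-hU)\to \tfrac12A_2f'(x)\quad\text{boundedly on }S.\tag{6.5}$$

Moreover, uniformly on $S$,

$$n\operatorname{Var}\hat F_h(x)=EF(x-hM)-F_h(x)^2=F(x)[1-F(x)]-2A_1hf(x)+O(h^2).$$

Integrating the squared bias and the variance against $dG$ proves (3.1).

(a) By (3.1), uniformly on $H_n$,

$$\frac{n\,MISE^*(h)}{V_2h}=(h/h_0)^3[1+o(1)]-1+o(1).$$

For large $n$, this is at most $-\eta$ if $h\le(1-\eta)h_0$ and at least $\eta$ if $h\ge(1+\eta)h_0$. Hence $|MISE^*(h)|\ge\eta V_2C_1n^{-1-a}$ on $H_n\setminus N_n$, and Theorem 1 applies.

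(b) On $H_n$, for large $n$, both $|MISE^*(h)|$ and $n^{-1-a}$ are at most a constant multiple of $V_2h/n+B_3h^4$. Theorem 1 applies again.

(c) The function $MISE^*$ is continuous in $h$. By the proof of (a), for large $n$ it is negative at the left endpoint of $N_n$ and positive at the right endpoint. Let $h_n$ be its smallest zero in $N_n$. This point is not random, and $MISE^*$ is nonzero just to its left. Since $CV-LNO$ is continuous in $h$, it suffices to show in the normal example that, almost surely, $CV(h_n)\ne LNO(h_n)$ for all large $n$.

Let $r_i$ be the rank of $X_i$ and $J=\{i:X_i\in[1,2]\}$. Almost surely $J$ is nonempty for all large $n$. With $\Phi$ the standard normal distribution function, define on $\mathbb R^n$

$$u_i(x)=n^{-1}\sum_{j=1}^n\Big[\Phi\Big(\frac{x_i-x_j}{h_n}\Big)-\frac12\Big].$$

At the sample point, $\hat F_{h_n}(X_i)=\frac12+u_i$, and deletion adds $u_i/(n-1)$. Therefore $n[CV(h_n)-LNO(h_n)]=P(X_1,\dots,X_n)$, where

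$$P=\sum_{i\in J}\Big[\frac{2n-1}{(n-1)^2}\,u_i^2+\frac{1-2r_i/n}{n-1}\,u_i\Big].$$

Fix the numbers $r_i$ and a nonempty $J$, and regard $P$ as a real analytic function on all of $\mathbb R^n$. Each $u_i$ is odd, so $P(x)+P(-x)$ is a positive multiple of $\sum_{i\in J}u_i(x)^2$. This sum is positive when some $x_i$ with $i\in J$ exceeds all the other coordinates, so $P$ is not identically zero.

A real analytic function on $\mathbb R^n$ that is not identically zero vanishes only on a Lebesgue null set (see Mityagin, 2020). The sample has a density, and for each $n$ there are finitely many choices of the ranks and of $J$. This proves (c). ∎

**Proof of Theorem 3:** Given $X_1=x$, let $Z_j=(x-X_j)/h$ and $Y_j=K(Z_j)-I(Z_j\ge0)$ for $j\ge2$. Then

$$n(\hat F_h-F_n)(x)=K(0)-1+\sum_{j\ge2}Y_j.$$

The $Y_j$ are independent copies of a variable $Y$ with mean $(F_h-F)(x)$. At a fixed $h$, their derivatives in $h$ are almost surely $Y_j'=-Z_jk(Z_j)/h$. Since $|Y|\le1$ and $\int E|Y'|\,dG\le\sup(Wf)\int|u|k(u)\,du<\infty$, we may differentiate the square and take expectations:

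$$E\frac{dLNO(h)}{dh}=\frac{2(n-1)}{n^2}\int\Big\{E(YY')+[K(0)-1]EY'+(n-2)\,EY\,EY'\Big\}\,dG.\tag{6.6}$$

We have $E(YY')=\int\rho(u)f(x-hu)\,du$, where $\rho(u)=[I(u\ge0)-K(u)]\,uk(u)$ is nonnegative and has a positive integral. By Fatou's lemma,

$$\liminf_{h\to0}\int E(YY')\,dG\ge\int\rho(u)\,du\int f\,dG>0.$$

Next let $q_t(x)=[f(x+t)-f(x)]/t$. By (A.4),

$$EY'=-\int uk(u)f(x-hu)\,du=h\int u^2k(u)\,q_{-hu}(x)\,du.$$

By (B), $q_t\to f'$ in $L^1(dG)$ as $t\to0$. Also $\int|q_t|\,dG\le2\sup(Wf)/|t|$, so these norms are bounded over all $t\neq0$. Dominated convergence gives $EY'/h\to A_2f'$ in $L^1(dG)$. Together with (6.5), this yields

$$\int EY'\,dG\to0,\qquad h^{-3}\int EY\,EY'\,dG\to2B_3>0.$$

None of the three integrals depends on $n$. For all sufficiently small $h$, the first two terms of (6.6) have a positive sum and the third is nonnegative. ∎
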